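\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\bf Stability and $\mathcal{H}_\infty$ Performance of Stochastic Networked and Quantized Control Systems:\\ A Short Proof of a Corrected Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the matrix inequality criterion of Ren and Xiong for mean-square input-to-state stability and $\mathcal{H}_\infty$ performance of linear networked systems with Bernoulli packet losses. The criterion is false as stated. We prove a corrected version by evaluating one quadratic form at an explicit vector. The correction repairs the blocks that describe packet losses and imposes one scalar inequality. For a common Lyapunov matrix, or a periodic protocol, this inequality is weaker than the one already used in the original argument. Finally, two counterexamples show that the original scalar inequality is insufficient in general, both before and after the blocks are repaired.
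\end{abstract}

\section{Introduction}

In a networked and quantized control system, sensors and actuators share a channel that delays, quantizes and sometimes loses their data. A standard way to analyze such a system is to embed its sampled dynamics in a polytopic system with norm-bounded uncertainty, and then to test linear matrix inequalities (LMIs). This approach was developed for periodic and quadratic protocols in \cite{D11}. Random transmission intervals and delays were treated in \cite{D12}, and quantization errors were included as additive disturbances in \cite{vL}. In a second line of work, packet losses are modelled as Bernoulli variables, and their variance enters the LMIs; see \cite{W}.

Ren and Xiong \cite{RX} combine the two approaches. Their main result \cite[Theorem~1]{RX} asserts that a family of LMIs, with one Lyapunov matrix for each node, implies exponential mean-square input-to-state stability (EMSISS) and $\mathcal{H}_\infty$ performance under a quadratic protocol. Their argument splits an expectation over a triangulation, takes Schur complements, eliminates the uncertainty by an S-procedure, and appeals to a separate Lyapunov lemma. We know of no other proof and of no earlier correction.

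\emph{That theorem cannot be proved at its stated strength, because it is false.} There are two obstacles. First, the printed LMIs do not bound the variance caused by packet losses. Second, the next node, and hence the next Lyapunov matrix, depends on whether the current packet arrives. The cross term between the mean and the noise therefore need not have zero expectation.

Our first contribution is a short proof of a corrected theorem. One summation removes the triangulation, and one substitution extracts the required estimates. Both conclusions then follow from a single dissipation inequality. With repaired packet-loss blocks and a common Lyapunov matrix, we obtain the conclusions of \cite{RX} under $a_3>a_5$, where $a_3$ is the decay margin and $a_5$ is the variance bound. The Lyapunov lemma of \cite{RX} asks for $a_3\ge 2a_5$. Distinct Lyapunov matrices, and also the blocks as printed, are covered under an explicit modification of this scalar condition. Our second contribution is a counterexample for each of the two obstacles.

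The ingredients are classical. Mode-dependent Lyapunov matrices, tested on all pairs of modes, are used in \cite{DRI}. The protocol multipliers and the overall Lyapunov strategy are those of \cite{D11,vL,RX}. Our substitution performs at once the completions of squares behind the easy directions of the Schur complement lemma \cite{B} and of Petersen's lemma \cite{P}. The stability proof invokes no external result.

Section~\ref{sec-model} fixes the model and the LMIs. Section~\ref{sec-main} contains the whole stability proof. The counterexamples, which that proof does not use, are in Section~\ref{sec-ex}, and Section~\ref{sec-con} concludes.

\emph{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_P^2:=x^\top Px$. Inequalities between symmetric matrices refer to definiteness, $\star$ marks a block determined by symmetry, and $(x,y)$ is a stacked column vector.

\section{System Model and Problem Formulation}
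\label{sec-model}

\subsection{The Polytopic System}

Let $\sigma_k\in\mathfrak{L}:=\{1,\dots,L\}$ be the node that transmits at step $k$. The state $\bar x_k$ consists of the plant state, the controller state and the network-induced error $\bar e_k=(e_y,e_u)$. Let $\bar\epsilon_k$ be the quantization error, and put $\bar w_k:=\bar\epsilon_k-\bar e_k$. The system \cite[(11)]{RX} is
\begin{equation}
\label{sys}
\bar x_{k+1}=A_k\bar x_k+\Upsilon E_k\bar\epsilon_k+\Upsilon_kE_k\bar w_k,
\qquad \bar z_k=H_{\sigma_k}\bar x_k,
\end{equation}
where $(A_k,E_k)$ is admissible for node $\sigma_k$. A pair $(A,E)$ is \emph{admissible for node $i$} if
\begin{equation}
\label{adm}
[A\ \ E]=\sum_{n=1}^N\pi_n[\bar A_{in}\ \ \bar E_{in}]+\bar B\Delta[\bar C_i\ \ \bar F_i],
\qquad \pi_n\ge0,\quad \sum_n\pi_n=1,\quad \|\Delta\|\le1 .
\end{equation}
Packet arrivals are indicated by independent Bernoulli variables $\alpha_k,\beta_k$ with means $\bar\alpha,\bar\beta$. The matrices $\Upsilon$ and $\Upsilon_k$, which are left implicit in \cite{RX}, are the mean and the centred part of $\diag\{\alpha_kI,\beta_kI,\alpha_kI,\beta_kI\}$. We write $\Sigma:=\E\{\Upsilon_k^2\}$ for the variance matrix.

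\begin{assumption}
\label{as}
The initial state is deterministic. There is a filtration $(\mathcal F_k)$ such that $\bar x_k,\bar\epsilon_k,A_k,E_k$ are $\mathcal F_k$-measurable and $(\alpha_k,\beta_k)$ is independent of $\mathcal F_k$.
\end{assumption}

This expresses that the losses are white and independent of the timing. In \cite{RX}, the data in \eqref{adm} come from a triangulation of the range $\Theta$ of the transmission interval and delay $(h,\tau)$. We use only that the triangles have probabilities $\bar p_1,\dots,\bar p_M$ with sum one, as the argument in \cite{RX} also requires. No property of the quantizer is needed.

\subsection{Time-scheduling Protocols}

Given matrices $Q_i>0$, the \emph{quadratic protocol} is
\begin{equation}
\label{prot}
\sigma_k=\min\operatorname*{arg\,min}_{i\in\mathfrak L}\|(\bar x_k,\bar\epsilon_k)\|_{Q_i}^2 .
\end{equation}
The definition in \cite{RX} has a maximum, whereas its proof and the signs in its LMIs correspond to \eqref{prot}. The two conventions give the same class of protocols, through $Q_i\mapsto cI-Q_i$ with $c$ large. For multipliers $\zeta_{il}\ge0$, put
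\[
\bar Q^i:=\sum_l\zeta_{il}(Q_i-Q_l),\qquad q_i(x,\epsilon):=(x,\epsilon)^\top\bar Q^i(x,\epsilon).
\]
Then $q_i(x,\epsilon)\le0$ whenever node $i$ is selected at $(x,\epsilon)$. A \emph{periodic protocol} is a deterministic periodic sequence $(\sigma_k)$.

\subsection{Problem Statement}

\begin{definition}
The system \eqref{sys} is \emph{EMSISS} if \eqref{iss} holds, and achieves \emph{$\mathcal H_\infty$ performance} with level $\gamma_2$ if \eqref{hinf} holds, with positive constants that do not depend on the trajectory:
\begin{align}
\label{iss}
\E\{\|\bar x_k\|^2\}&\le c_1e^{-c_2k}\|\bar x_0\|^2+\gamma_1\sup_{l<k}\E\{\|\bar\epsilon_l\|^2\},\\
\label{hinf}
\sum_{k\ge0}\E\{\|\bar z_k\|^2\}&\le c_3\|\bar x_0\|^2+\gamma_2\sum_{k\ge0}\E\{\|\bar\epsilon_k\|^2\}.
\end{align}
\end{definition}

For deterministic inputs these are the definitions in \cite{RX}. Let $P_i>0$ be matrices, let $\rho,a_3,a_4,a_5>0$, and let $\varrho_1,\varrho_3,\varrho_5,\varrho_6\in\mathbb R^M$ be probability vectors. Set $p:=\sqrt{\bar p_m}$ and
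\[
\Lambda_i:=-\varrho_{1m}P_i-\varrho_{6m}\bar Q^i_{11}+\varrho_{5m}a_3I,\qquad
\Pi_i:=-\varrho_{3m}a_4I-\varrho_{6m}\bar Q^i_{22}.
\]
The LMIs to be studied are
\begin{equation}
\label{lmi}
\Omega_{ijmn}:=\left[\begin{smallmatrix}
\Lambda_i&\star&\star&\star&\star&\star&\star&\star&\star&\star&\star\\
-\varrho_{6m}\bar Q^i_{21}&\Pi_i&\star&\star&\star&\star&\star&\star&\star&\star&\star\\
0&0&-\varrho_{5m}a_5I&\star&\star&\star&\star&\star&\star&\star&\star\\
pH_i&0&0&-I&\star&\star&\star&\star&\star&\star&\star\\
pP_j\bar A_{in}&pP_jW\bar E_{in}&0&0&-P_j&\star&\star&\star&\star&\star&\star\\
0&pP_jW\bar E_{in}&0&0&0&-P_j&\star&\star&\star&\star&\star\\
0&0&pG\bar E_{in}&0&0&0&-R&\star&\star&\star&\star\\
p\bar C_i&0&0&0&0&0&0&-\rho I&\star&\star&\star\\
0&p\bar F_i&p\bar F_i&0&0&0&0&0&-\rho I&\star&\star\\
0&0&0&0&\rho\bar B^\top P_j&0&0&0&0&-\rho I&\star\\
0&0&0&0&\rho\bar B^\top WP_j&\rho\bar B^\top WP_j&\rho\bar B^\top G'&0&0&0&-\rho I
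\end{smallmatrix}\right]\le0 .
\end{equation}
We consider two choices of the packet-loss blocks:
\begin{align*}
\text{printed form:}\quad&W=\Sigma,\quad G=P_j\Sigma,\quad G'=P_j,\quad R=\Sigma\odot P_i;\\
\text{repaired form:}\quad&W=\Upsilon,\quad G=G'=R=\bar P_j:=\E\{\Upsilon_kP_j\Upsilon_k\}.
\end{align*}
Here $\odot$ is the entrywise product. The printed form is \cite[(17)]{RX}, with missing transposes supplied and with the constants $\gamma_3,\gamma_1$ of that statement renamed $a_3,a_4$, as in its proof. The repaired form has the mean $\Upsilon$ where \eqref{sys} has it. Its seventh row represents the variance term $E^\top\bar P_jE$ that the block $\Phi_{33}$ in the proof in \cite{RX} is meant to contain.

The claim of \cite[Theorem~1]{RX} is that the printed form of \eqref{lmi} implies \eqref{iss} and \eqref{hinf}. We read it as including the condition $a_3\ge2a_5$ from \cite[Lemma~2]{RX}, and with the unquantified index $j$ ranging over $\mathfrak L$.

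\section{Stability and $\mathcal{H}_\infty$ Performance Analysis}
\label{sec-main}

Everything that we need from the LMIs is contained in the following lemma.

\begin{lemma}
\label{lem}
Fix $i,j$, and let \eqref{lmi} hold for all $m,n$. If $(A,E)$ is admissible for node $i$, then for all $x,\epsilon$,
\begin{equation}
\label{mean}
\|Ax+WE\epsilon\|_{P_j}^2+\|H_ix\|^2\le\|x\|_{P_i}^2-a_3\|x\|^2+a_4\|\epsilon\|^2+q_i(x,\epsilon).
\end{equation}
In the repaired form, also $\|Ew\|_{\bar P_j}^2\le a_5\|w\|^2$ for all $w$.
\end{lemma}

\begin{proof}
Take $\pi,\Delta$ from \eqref{adm}. Multiply the last eight block rows and columns of $\Omega_{ijmn}$ by $\sqrt{\bar p_m}$, sum over $m$, and average over $n$ with the weights $\pi_n$. The result is a matrix $\Omega\le0$ of the shape \eqref{lmi}, in which $p$ and all the $\varrho$'s equal one and $\bar A_{in},\bar E_{in}$ are replaced by their averages $\bar A,\bar E$. Put
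\begin{gather*}
\psi:=Ax+WE\epsilon,\qquad g:=Ew,\qquad \phi_1:=\bar C_ix,\qquad \phi_2:=\bar F_i(\epsilon+w),\\
v:=(x,\ \epsilon,\ w,\ H_ix,\ \psi,\ 0,\ g,\ \phi_1/\rho,\ \phi_2/\rho,\ \Delta\phi_1/\rho,\ \Delta\phi_2/\rho).
\end{gather*}
Multiplying out gives
\begin{align*}
0\ge v^\top\Omega v={}&-\|x\|_{P_i}^2-q_i(x,\epsilon)+a_3\|x\|^2-a_4\|\epsilon\|^2-a_5\|w\|^2+\|H_ix\|^2\\
&+2\psi^\top P_j\big[\bar Ax+\bar B\Delta\phi_1+W(\bar E\epsilon+\bar B\Delta\phi_2)\big]-\|\psi\|_{P_j}^2\\
&+2g^\top\big[G\bar Ew+G'\bar B\Delta\phi_2\big]-\|g\|_R^2
+\rho^{-1}\sum_{l=1}^2\big(\|\phi_l\|^2-\|\Delta\phi_l\|^2\big).
\end{align*}
The last sum is nonnegative. If $w=0$, then $g=0$ and the first square bracket equals $\psi$, which gives \eqref{mean}. If $(x,\epsilon)=0$, then $\psi=0$ and, in the repaired form, the second square bracket equals $\bar P_jg$. This gives the second claim.
\end{proof}

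Define $a_1:=\min_i\lambda_{\min}(P_i)$, $a_2:=\max_i\lambda_{\max}(P_i)$, and
\[
\nu:=\begin{cases}
a_5&\text{in the repaired form},\\
\max_{i,j,n}\big(\|\bar P_j^{1/2}\bar E_{in}\|+\|\bar P_j^{1/2}\bar B\|\,\|\bar F_i\|\big)^2&\text{in the printed form}.
\end{cases}
\]
In the setting of Lemma~\ref{lem}, both forms then satisfy
\begin{equation}
\label{var}
\|Ew\|_{\bar P_j}^2\le\nu\|w\|^2 .
\end{equation}
For the printed form this is the triangle inequality applied to \eqref{adm}.

\subsection{The Quadratic Protocol Case}

The spread of the Lyapunov matrices is measured by $\theta:=\max_j\|P_1^{-1/2}P_jP_1^{-1/2}-I\|$, which is zero when they coincide.

\begin{theorem}
\label{thm1}
Let Assumption~\ref{as} hold, and let \eqref{lmi} hold in either form for all $i,j,m,n$. If
\begin{equation}
\label{gap}
a_3>\kappa:=(1+\theta)\nu+2\theta\sqrt{a_2\nu},
\end{equation}
then the system \eqref{sys} with the protocol \eqref{prot} is EMSISS and achieves $\mathcal H_\infty$ performance with a finite level. In the repaired form, the level \eqref{gain} is achieved. In the repaired form with $P_1=\dots=P_L$, condition \eqref{gap} reads $a_3>a_5$.
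\end{theorem}

\begin{proof}
Consider the repaired form. Put $V_k:=\|\bar x_k\|^2_{P_{\sigma_k}}$, and write $\bar x_{k+1}=\psi+\xi$ with $\psi:=A_k\bar x_k+\Upsilon E_k\bar\epsilon_k$ and $\xi:=\Upsilon_kE_k\bar w_k$. For the random index $j=\sigma_{k+1}$,
\begin{equation}
\label{split}
V_{k+1}=\|\psi\|_{P_j}^2+(2\psi+\xi)^\top P_1\xi+(2\psi+\xi)^\top(P_j-P_1)\xi .
\end{equation}
Since $q_{\sigma_k}(\bar x_k,\bar\epsilon_k)\le0$, inequality \eqref{mean} gives
\begin{equation}
\label{first}
\max_{l\in\mathfrak L}\|\psi\|_{P_l}^2\le V_k-\|\bar z_k\|^2-a_3\|\bar x_k\|^2+a_4\|\bar\epsilon_k\|^2 .
\end{equation}
Given $\mathcal F_k$, the vector $\psi$ is fixed, $\xi$ has mean zero, and $\|\xi\|_{P_1}^2$ has mean at most $\nu\|\bar w_k\|^2$ by \eqref{var}. The third term of \eqref{split} is at most $\theta(2\|\psi\|_{P_1}+\|\xi\|_{P_1})\|\xi\|_{P_1}$. By the Cauchy--Schwarz inequality, the last two terms of \eqref{split} together have conditional mean at most
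\[
(1+\theta)\nu\|\bar w_k\|^2+2\theta\sqrt\nu\,\|\bar w_k\|\,\|\psi\|_{P_1}
\le(\|\bar x_k\|+\|\bar\epsilon_k\|)(\kappa\|\bar x_k\|+\kappa'\|\bar\epsilon_k\|),
\]
where $\kappa':=(1+\theta)\nu+2\theta\sqrt{a_4\nu}$. Here we used $\|\bar w_k\|\le\|\bar x_k\|+\|\bar\epsilon_k\|$ and, from \eqref{first}, $\|\psi\|_{P_1}\le\sqrt{a_2}\|\bar x_k\|+\sqrt{a_4}\|\bar\epsilon_k\|$.

Fix $\eta\in(0,a_3-\kappa)$. Completing the square in $\|\bar x_k\|$ yields
\begin{equation}
\label{diss}
\E\{V_{k+1}\mid\mathcal F_k\}+\|\bar z_k\|^2\le V_k-\eta\|\bar x_k\|^2+\gamma_2\|\bar\epsilon_k\|^2,
\end{equation}
where
\begin{equation}
\label{gain}
\gamma_2:=a_4+\kappa'+\frac{(\kappa+\kappa')^2}{4(a_3-\kappa-\eta)} .
\end{equation}
In the printed form, $\psi$ differs from the vector bounded in \eqref{mean} by $(\Upsilon-W)E_k\bar\epsilon_k$. The admissible pairs form a bounded set, so this adds to the estimates only fixed multiples of $\|\bar x_k\|\|\bar\epsilon_k\|$ and $\|\bar\epsilon_k\|^2$. The same completion of the square gives \eqref{diss} with a larger $\gamma_2$.

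Taking expectations in \eqref{diss} and summing over $k$ proves \eqref{hinf} with $c_3=a_2$. Next, \eqref{mean} for the node selected at $(x,0)$, $x\neq0$, shows that $a_3\le a_2$. Thus $0<\eta/a_2<1$, and
\[
\E\{V_{k+1}\}\le(1-\eta/a_2)\E\{V_k\}+\gamma_2\E\{\|\bar\epsilon_k\|^2\}.
\]
Iteration proves \eqref{iss} with $c_1=a_2/a_1$, $c_2=-\ln(1-\eta/a_2)$ and $\gamma_1=a_2\gamma_2/(a_1\eta)$.
\end{proof}

\begin{remark}
In the repaired form with $\theta=0$ and $a_3>2a_5$, the choice $\eta=a_3-2a_5$ gives $\gamma_2=a_4+2a_5$ and exactly the constants $c_1,c_2,\gamma_1$ of \cite[Lemma~2]{RX}. The proof in \cite{RX} also mentions the level $a_4+a_5$. That value is not part of its theorem, and we do not claim it.
\end{remark}

\begin{remark}
\label{rem-weights}
Call \eqref{lmi} \emph{unweighted} if $p$ and all the $\varrho$'s are replaced by one. The summation in Lemma~\ref{lem} shows that the weighted LMIs imply the unweighted ones. Conversely, multiplying the first three block rows and columns of an unweighted LMI by $\sqrt{\bar p_m}$ gives \eqref{lmi} with $\varrho_{lm}=\bar p_m$. Hence the weights and the probabilities have no influence on feasibility.
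\end{remark}

\subsection{The Periodic Protocol Case}

For a periodic protocol the next Lyapunov matrix is known in advance, so $\theta$ plays no role. We obtain a corrected version of \cite[Theorem~2]{RX}.

\begin{theorem}
\label{thm2}
Let Assumption~\ref{as} hold, and let $(\sigma_k)$ and $(P_k)$, $P_k>0$, be deterministic and periodic. For every $k,m,n$, let \eqref{lmi} hold in a fixed one of the two forms, with the system matrices of node $\sigma_k$, with $\bar Q^i=0$, and with $(P_i,P_j)$ replaced by $(P_k,P_{k+1})$. If $a_3>\nu$, then \eqref{sys} is EMSISS and achieves $\mathcal H_\infty$ performance with a finite level.
\end{theorem}

\begin{proof}
Put $V_k:=\|\bar x_k\|_{P_k}^2$, and use $P_{k+1}$ for both $P_j$ and $P_1$ in \eqref{split}. The third term vanishes, and \eqref{mean} and \eqref{var} bound the other two. The rest of the preceding proof applies with $\theta=0$.
\end{proof}

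\section{Counterexamples}
\label{sec-ex}

In this section we show that \eqref{gap} cannot be replaced by $a_3>Ka_5$, however large the constant $K$ is. As in the example of \cite{RX}, only the plant output $y$ is sent over the network. The controller is the static law $u=v$, where $v$ is the held value of $y$, and $(h,\tau)=(1,0)$ almost surely. Thus $\bar x=(x_{\mathrm p},e)$ with $e=v-y$, and
\[
\Upsilon_k=(\alpha_k-\bar\alpha)I,\qquad \Sigma=sI,\qquad s:=\bar\alpha(1-\bar\alpha).
\]
For $\bar\epsilon_k=0$ the held value is updated by $v^+=v-\alpha_k\Gamma_{\sigma_k}e$, where $\Gamma_i$ is the coordinate projection onto node $i$. We specify the plants by their samples. For $a\in(0,1)$, or for nonreal $a$, the equation $x^+=ax+bv^+$ is the sampled form of
\[
\dot x=(\log a)\big(x+bu/(a-1)\big).
\]
A complex coordinate stands for two real ones.

Let $A_i,E_i$ be the matrices of \eqref{sys} for node $i$ at $(h,\tau)=(1,0)$. The following lemma reduces feasibility to two small inequalities.

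\begin{lemma}
\label{lem-feas}
In this setting, suppose that the forms $q_i$ do not depend on $\epsilon$, and that for all $i,j$,
\begin{equation}
\label{small}
P_i-A_i^\top P_jA_i+\bar Q^i_{11}>a_3I,\qquad E_i^\top G^\top R^{-1}GE_i<a_5I .
\end{equation}
After a common rescaling of $P_i,\zeta_{il},a_3,a_5$, the LMIs \eqref{lmi} are feasible for the overapproximation of \cite{RX} on a sufficiently small rectangle $\Theta$ with vertex $(1,0)$.
\end{lemma}

\begin{proof}
Rescale so that the first inequality survives the subtraction of $H_i^\top H_i$ from its left side. Consider the unweighted matrix with $\bar A_{in}=A_i$, $\bar E_{in}=E_i$ and $\bar B=0$. Its Schur complement with respect to the last eight blocks is negative definite for large $a_4$ and $\rho$, and hence so is the matrix. Fix these constants. In the construction of \cite[Section~III]{RX}, the vertex matrices are exact discretizations, $\bar B$ is linear in the interpolation error bounds, and $\bar C_i,\bar F_i$ do not depend on $\Theta$. As $\Theta$ shrinks, $(\bar A_{in},\bar E_{in},\bar B)$ therefore tends to $(A_i,E_i,0)$. Continuity and Remark~\ref{rem-weights} finish the proof.
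\end{proof}

\subsection{The Printed Form}

\begin{proposition}
\label{prop1}
For every $K>0$, there is a scalar plant with one node for which the printed form of \eqref{lmi} holds with $a_3>Ka_5$, while \eqref{iss} and \eqref{hinf} fail.
\end{proposition}

\begin{proof}
Take $\bar\alpha=1/2$, $y=x$ and $x^+=rx-2v^+$, with $r>0$ small. With $d:=e-3v$, the mean dynamics are $v^+=-(v+d)/2$ and $d^+=-rx$. For $T\ge1$, let $P_1$ be the matrix of
\[
v^2+Td^2=(x+e)^2+T(3x+2e)^2 .
\]
Along the mean dynamics this form decreases by at least $(v^2+d^2)/2-Tr^2x^2$. Moreover,
\[
x^2+e^2=(2v+d)^2+(3v+d)^2\le15(v^2+d^2).
\]
Hence the first inequality of \eqref{small} holds with $a_3=1/31$ once $Tr^2<1/930$. Next, $E_1=(-2,3)$, $P_1E_1=(1,1)$ and $R=\frac14\diag\{1+9T,1+4T\}$. So the second inequality holds with $a_5=1/T$. Choose $T>31K$ and apply Lemma~\ref{lem-feas}.

Now let $\bar\epsilon\equiv0$ and $x_0=1$. With probability $2^{-k}$ the first $k$ packets arrive, and then $x_k=(r-2)^k$. Thus $\E\{x_k^2\}\ge((2-r)^2/2)^k\to\infty$. Both $\bar x_k$ and $\bar z_k$ contain $x_k$, so both estimates fail.
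\end{proof}

With one node the protocol is both quadratic and periodic, so this example contradicts both theorems of \cite{RX}.

\subsection{Distinct Lyapunov Matrices}

The second example does not depend on how the packet-loss blocks are read. Its protocol reacts to a lost packet by serving the wrong node.

\begin{proposition}
\label{prop2}
For every $K>0$, there are a plant with two nodes and a protocol \eqref{prot} for which \eqref{lmi} holds in both forms, for all $i,j,m,n$, with $a_3>Ka_5$, while \eqref{iss} and \eqref{hinf} fail.
\end{proposition}

\begin{proof}
Three positive parameters $t$, $\delta:=1-\bar\alpha$ and $r$ will be chosen small, in this order. Put $\lambda:=\ii\sqrt{1-\delta t}$ and $b:=t(1-\ii)$. The plant has state $(x_1,x_2)\in\mathbb C\times\mathbb R$, output $(y_1,y_2)=(x_1,x_2/r)$, and samples
\[
x_1^+=(\lambda-b)x_1+bv_1^+,\qquad x_2^+=rx_2+r(1-r)^2v_2^+ .
\]
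Node $i$ carries $y_i$. In the coordinates $f:=(\lambda v_1-x_1)/(\lambda-b)$, $g:=rv_2$ and $d:=e_2-g$, the system with $\bar\epsilon=0$ splits into two blocks:
\begin{gather}
\label{blk1}
x_1^+=\lambda x_1+b\vartheta e_1,\qquad f^+=\vartheta e_1,\qquad
e_1=(1/\lambda-1)x_1+(1-b/\lambda)f,\\
\label{blk2}
g^+=g-\chi r(g+d),\qquad d^+=rd-\chi r(1-r)(g+d).
\end{gather}
Here $(\vartheta,\chi)$ equals $(1-\alpha_k,0)$ for node 1 and $(1,\alpha_k)$ for node 2. The mean matrices $A_1,A_2$ correspond to $(\delta,0)$ and $(1,\bar\alpha)$. Let $T_\vartheta$ be the map \eqref{blk1} on $\omega=(x_1,f)$, and define
\[
U_1:=|x_1|^2+t^2|f|^2,\qquad U_2:=|(1-t)x_1-4tf|^2+t^2|f|^2,\qquad U:=r^{-3/2}(g^2+d^2).
\]
Let $P_j$ be the matrix of $U_j+U$ in the coordinates $(x_{\mathrm p},e)$.

\emph{Step 1: node 2 on the first block.}
Put $\omega_0:=(1,0)$, $\omega_1:=T_1\omega_0$ and $\omega_2:=T_1\omega_1$, and let $X$ be the first coordinate of $\omega_2$. At $\delta=0$,
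\[
\omega_1=(\ii-2t,\,-1-\ii),\qquad \omega_2=\big(-1-2t-4\ii t+2t^2(1-\ii),\ 2t-2\ii\big).
\]
Up to errors $O(t^2)$,
\[
U_2(\omega_1)=1+6t,\qquad U_1(\omega_2)=|X|^2=1+4t,\qquad U_2(\omega_2)=1+2t .
\]
Fix a small $t$. Then $|X|^2>1+t$, both Hermitian forms $U_2-U_j\circ T_1$ are positive at $\omega_1$, and neither $\omega_0$ nor $\omega_2$ lies in $\mathbb C\omega_1$. Let $\ell$ be a complex linear form with kernel $\mathbb C\omega_1$, and put $q_0:=\mu|\ell(\omega)|^2-\mu^{-1}\|\omega\|^2$. For large $\mu$,
\begin{equation}
\label{q0}
U_2-U_j\circ T_1+q_0>0\quad(j=1,2),\qquad q_0(\omega_1)<0<\min\{q_0(\omega_0),q_0(\omega_2)\}.
\end{equation}
The definiteness is an instance of Finsler's lemma \cite{B}. Directly, in a basis starting with $\omega_1$, the first diagonal entry has a positive limit as $\mu\to\infty$, the second tends to infinity, and the off-diagonal entry stays bounded. Fix this $q_0$. By continuity, \eqref{q0} and $|X|^2>1+t$ persist, with uniform margins, for small $\delta$.

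\emph{Step 2: node 1 on the first block.}
At $\delta=0$, the number $\bar\lambda b(1/\lambda-1)=2\ii t$ is purely imaginary. Expanding \eqref{blk1} therefore gives
\[
U_1-U_1\circ T_\delta=\delta t|x_1|^2+t^2|f|^2+O\big(\delta|x_1||f|+\delta^2\|\omega\|^2\big).
\]
Also, $U_1-U_2\circ T_\delta$ tends to $(2t-t^2)|x_1|^2+t^2|f|^2$ as $\delta\to0$. For small $\delta$, both forms thus exceed $\delta t\|\omega\|^2/2$. Choose $\zeta>0$ with $\zeta q_0\le\delta t\|\omega\|^2/4$, and set
\[
a_3:=\delta t/20,\qquad q:=q_0-(4a_3/\zeta)(g^2+d^2).
\]
Take $Q_1,Q_2>0$ such that $Q_2-Q_1$ represents $q$, and let $\zeta_{12}=\zeta$ and $\zeta_{21}=1$. Then $q_1=-\zeta q$, $q_2=q$, and node 1 is selected exactly when $q\ge0$. Since $|x_1|^2+|e_1|^2\le5\|\omega\|^2$, the first inequality of \eqref{small} holds on the first block for $i=1$. For $i=2$ it follows from \eqref{q0} when $\delta$ is small.

\emph{Step 3: the second block.}
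We have $(x_2,e_2)=((1-r)g-rd,\ g+d)$, so $x_2^2+e_2^2\le3(g^2+d^2)$. Under $A_1$ the form $U$ does not increase, and $q_1$ contributes $4a_3(g^2+d^2)$, which suffices. Under $A_2$, by \eqref{blk2}, the form $g^2+d^2$ decreases by
\[
d^2+2\bar\alpha rg(g+d)+O(r^2)(g^2+d^2)\ge\bar\alpha r(g^2+d^2)
\]
for small $r$. So $U$ decreases by at least $\bar\alpha r^{-1/2}(g^2+d^2)$. This suffices once $\bar\alpha r^{-1/2}>3a_3+4a_3/\zeta$. The first inequality of \eqref{small} is now proved.

\emph{Step 4: the constant $a_5$.}
Let $D$ be the diagonal matrix of $|x_1|^2+t^2|e_1|^2+r^{-3/2}(x_2^2+e_2^2)$. The changes of variables from $(x_1,tf)$ to $(x_1,te_1)$ and to $((1-t)x_1-4tf,\,tf)$, and from $(g,d)$ to $(x_2,e_2)$, are uniformly bounded together with their inverses. Hence $c^{-1}D\le P_j\le cD$, with $c$ independent of the three small parameters. The diagonal part of $P_j$ obeys the same bounds. In both forms, then, $G=sP_j$ and $R\ge sc^{-1}D$, so that $G^\top R^{-1}G\le sc^3D$.

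The matrix $E_1$ sends $w$ to $(x_1,e_1)=(b,1-b)w_1$, and $E_2$ sends $w$ to $(x_2,e_2)=(r(1-r)^2,r(2-r))w_2$. Consequently
\[
E_i^\top DE_i\le\max\{3t^2,5\sqrt r\}I=3t^2I
\]
for small $r$. Since $s<\delta$, the second inequality of \eqref{small} holds with $a_5:=4c^3\delta t^2$. The ratio $a_3/a_5=1/(80c^3t)$ exceeds $K$ if $t$ was chosen small enough. Lemma~\ref{lem-feas} now gives \eqref{lmi}.

\emph{Step 5: instability.}
Let $\bar\epsilon\equiv0$, and start from $\omega_0$ with $g=d=0$. The second block stays at zero. By \eqref{q0}, the protocol selects nodes $1,2,1$ at nonzero complex multiples of $\omega_0,\omega_1,\omega_2$, respectively. With probability $\bar\alpha$, the first packet arrives and the state after one step is $\lambda\omega_0$. With probability $\delta\bar\alpha$, the first packet is lost and the third arrives, and the state after three steps is $\lambda X\omega_0$. Keeping only the concatenations of these two disjoint events gives $\E\{|x_1(k)|^2\}\ge m_k$, where $m_0=1$, $m_k=0$ for $k<0$, and
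\[
m_k=\bar\alpha|\lambda|^2\big(m_{k-1}+\delta|X|^2m_{k-3}\big)\qquad(k\ge1).
\]
The two coefficients have sum
\[
(1-\delta)(1-\delta t)(1+\delta|X|^2)=1+\delta(|X|^2-1-t)+O(\delta^2),
\]
which exceeds one for small $\delta$, independently of $r$. Since $m_0,m_1,m_2>0$, it follows that $m_k\to\infty$. Both \eqref{iss} and \eqref{hinf} fail.
\end{proof}

\begin{remark}
Proposition~\ref{prop2} is insensitive to the conventions adopted in Section~\ref{sec-model}. Step~4 also applies if $\odot$ is read blockwise, or if $R=sP_i$. If the minimum in \eqref{prot} is replaced by a maximum while the LMIs are kept, then the state $\omega=0$, $(g,d)=(1,0)$ selects node 1 forever and never moves, so \eqref{iss} again fails. Finally, the failure of \eqref{iss} does not require exact quantization. For uniformly bounded $\bar\epsilon_k$, fix $k$, scale up the initial state, and divide \eqref{iss} by the square of the scale. In the limit one recovers the finitely many paths used above, because $q\ne0$ along them.
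\end{remark}

\section{Conclusion}
\label{sec-con}

We proved a corrected form of the criterion of \cite{RX} from one substitution and one dissipation inequality. With repaired packet-loss blocks, the condition $a_3>a_5$ suffices for periodic protocols, and for quadratic protocols with a common Lyapunov matrix. For quadratic protocols with distinct matrices, condition \eqref{gap} suffices, and no lower bound on $a_3/a_5$ alone can replace it. We do not claim that \eqref{gap} is optimal. Sharper conditions for specific protocols, such as Try-Once-Discard, are left for future work.

\end{document}
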